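# Absolute Continuity for Time Dependent Dirichlet Forms: A Log-Log Test for Refined Solutions of Optimal Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time inhomogeneous optimal stopping problems can be solved without exceptional starting points when the transition function is absolutely continuous. We ask whether this condition can be checked on the forms obtained by freezing time. For Feller diffusions, a bound $\exp M(r)$ on the frozen heat kernels guarantees it if and only if $\int_0^1\log M(r)\,dr<\infty$. The same test decides whether the exceptional set can always be removed, and whether ultracontractivity passes to all comparable Dirichlet forms. Any finite bound gives absolute continuity from almost every point. Without a bound, every frozen form may have a heat kernel while the transition function is singular from almost every point. In particular, neither ultracontractivity nor the existence of a heat kernel is stable under comparison of strongly local Dirichlet forms.

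## 1 Introduction

Consider a diffusion $\mathbf M=(X_t,P_{(s,x)})$ on a space $\mathbb X$, generated by uniformly comparable Dirichlet forms $(E^{(t)},F)$ on $L^2(\mathbb X;m)$. Given a reward $g$ and a discount rate $\alpha>0$, the optimal stopping problem has the value
$$V_g(s,x)=\sup_\sigma E_{(s,x)}\big[e^{-\alpha\sigma}g(s+\sigma,X_{s+\sigma})\big].$$

For time homogeneous processes, Nagai [19] identified the value with the solution of a variational inequality outside an exceptional set of starting points, and Zabczyk [25] did so for zero-sum games. Fukushima and Menda [6] removed that set when the transition function has a density. In the time inhomogeneous case, the result with an exceptional set is due to Oshima [20]. Its refinement by Yang [24] assumes that the transition function satisfies
$$p_{s,t}(x,\cdot)\ll m\qquad\text{for all }s<t\text{ and all }x\in\mathbb X.\tag{AC}$$

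The data of the problem, however, are the forms $E^{(t)}$. Each has its own symmetric semigroup, which we call *frozen*. How much smoothing by the frozen semigroups is needed to force (AC)? We give the following answer.

1. *Existence of heat kernels is not enough.* All frozen semigroups can have kernels while $p_{s,t}(x,\cdot)\perp m$ for almost every $x$ and all $s<t$ (Theorem 4.2).
2. *Bounded heat kernels are enough almost everywhere.* If one frozen semigroup has bounded kernels, then $p_{s,t}(x,\cdot)\ll m$ for almost every $x$, however large the bounds are (Theorem 3.1).
3. *For every starting point there is an exact test.* A bound $e^{M(r)}$ on all frozen kernels forces (AC) for Feller diffusions exactly when $\int_0^1\log M<\infty$. This is also the exact condition for removing the exceptional set in optimal stopping (Theorem 4.1 and Corollary 4.2).

Thus the bound $\exp\exp(Cr^{-\gamma})$ suffices for $\gamma<1$ and fails for $\gamma=1$. The counterexamples are conservative Feller diffusions on compact spaces, with comparison constant arbitrarily close to $1$. Each also has a time independent version.

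Sufficiency of the integral condition follows from Coulhon's Nash argument [3]; non-autonomous forms with polynomial bounds are treated in [15]. The main new point is necessity. Davies and Simon [4] showed that a logarithmic Sobolev inequality with parameter $ce^{1/r}$ need not imply ultracontractivity; see also [13, 17]. This limits a method of proof, but leaves open whether ultracontractivity itself is stable under comparison.

The closest earlier results concern finite graphs. Building on the instability of the Liouville property [16] and on [5, 14], Hermon [10] proved that a bounded change of edge weights can multiply the uniform mixing time by $\log\log n$. Hermon and Kozma [11] proved sensitivity for Cayley graphs. We borrow two ideas from these papers. From [10] we take a slow route through many scales, with shortcuts that only one of two comparable processes finds. From [11] we take the use of many particles to make a rare starting point typical. In place of their trees we use a planar strip with a constant diffusion matrix, for which one explicit supersolution gives the exact threshold.

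Section 2 fixes the setting, Section 3 proves the positive results, and Section 4 builds the counterexamples from Itô diffusions.

## 2 Time Dependent Dirichlet Form and Frozen Semigroups

Throughout, $\mathbb X$ is a locally compact separable metric space, $m$ is a Radon measure of full support, and $H=L^2(\mathbb X;m)$. A *family* consists of regular local symmetric Dirichlet forms $(E^{(t)},F)$, $t\in\mathbb R$, depending measurably on $t$, such that
$$\lambda^{-1}E_1^{(0)}(u,u)\le E_1^{(t)}(u,u)\le\lambda E_1^{(0)}(u,u),\qquad u\in F.\tag{2.1}$$
Here $E_\alpha^{(t)}=E^{(t)}+\alpha(\cdot,\cdot)$. The frozen semigroup of $E^{(t)}$ is written $(T_r^{(t)})_{r>0}$.

By Lions' theorem, for $f\in H$ the problem
$$(u'(s),w)=E^{(s)}(u(s),w)\quad(w\in F,\ \text{a.e. }s<t),\qquad u(t)=f,\tag{2.2}$$
has a unique solution with $u\in L^2_{loc}(F)$ and $u'\in L^2_{loc}(F')$. We write $u(s)=U_{s,t}f$. Any two solutions satisfy
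$$\frac{d}{ds}(u_1(s),u_2(s))=2E^{(s)}(u_1(s),u_2(s)).\tag{2.3}$$
The operator $U_{s,t}$ is a positive contraction on every $L^p$. Its adjoint is the corresponding operator for the time reversed family.

A diffusion $\mathbf M$ is *associated* with the family if $Z_t=(t,X_t)$ is a Hunt process, continuous up to its lifetime, and $p_{s,t}f=U_{s,t}f$ $m$-a.e. for all $s<t$. It is *Feller* if each $p_{s,t}$ preserves the continuous functions vanishing at infinity. Functions are zero at the cemetery, and nothing is paid on $\{\sigma=\infty\}$.

Let $R_\alpha$ be the resolvent of $Z$, and put
$$d\nu=dt\,dm,\qquad\mathscr W=L^2(\mathbb R;F)\cap H^1(\mathbb R;F').$$
We use Lemma 1.1 and Theorem 1.2 of [20], recalled in [24, Section 2], in the following form.

**Lemma 2.1.** *For $g\in\mathscr W$ and $\epsilon>0$ there is a unique $g_\epsilon\in\mathscr W$ with $g_\epsilon=\epsilon^{-1}R_\alpha(g-g_\epsilon)^+$ $\nu$-a.e. As $\epsilon\downarrow0$, it increases $\nu$-a.e. to a function $e_g\ge g$. This limit is the minimal $\alpha$-potential above $g$ satisfying*
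$$\int E^{(t)}_\alpha(e_g,e_g)\,dt\le\langle\partial_t\psi,e_g\rangle+\int E^{(t)}_\alpha(e_g,\psi)\,dt,\qquad\psi\in\mathscr W,\ \psi\ge g.$$

We say that $\mathbf M$ *has refined solutions* if, for every bounded, Borel, finely continuous $g\in\mathscr W$ and every bounded Borel version of $e_g$,
$$V_g(z)=\lim_{n\to\infty}nR_{n+\alpha}e_g(z)\qquad\text{for all }z\in\mathbb R\times\mathbb X.\tag{2.4}$$

A *profile* is a finite nonincreasing function $M$ on $(0,1]$ with $M(r)\ge r^{-4}$. This lower bound does not affect the integral test, since $\log(1/r)$ is integrable. A form with semigroup $T_r$ *has profile* $M$ if
$$\|T_r\|_{1\to\infty}\le e^{M(r)},\qquad0<r\le1.$$
A form is ultracontractive exactly when it has some profile. We set
$$\Phi(K)=\int_0^1\log^+\frac{M(r)}K\,dr.$$
If $\int_0^1\log M<\infty$, then $\Phi(K)\to0$ as $K\to\infty$. Otherwise $\Phi\equiv\infty$.

## 3 The Absolute Continuity Condition

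### 3.1 Almost Every Starting Point

We first compare singular values, a technique used for finite inhomogeneous chains in [22]. Write $s_j(S)$ for the singular values of a compact operator $S$. We need three standard facts.

- $\|\wedge^kS\|=s_1(S)\cdots s_k(S)$ [23, Chapter 1].
- If $\|\wedge^kS'\|\le\|\wedge^kS\|$ for all $k$, then $\|S'\|_{HS}\le\|S\|_{HS}$ (Weyl's majorization lemma, [23, Chapter 1]).
- $\|e^{-(A+B)}\|\le\|e^{-B}e^{-A}\|$ for self-adjoint $A\ge0$ and bounded self-adjoint $B$ (Segal's lemma, [21, Theorem X.57]).

**Theorem 3.1.** *Suppose that $1_CT_r^{(0)}$ is Hilbert–Schmidt for every compact $C$ and every $r>0$. This holds, in particular, if $E^{(0)}$ is ultracontractive. Then for any associated diffusion and any $s<t$, we have $p_{s,t}(x,\cdot)\ll m$ for $m$-a.e. $x$.*

*Proof.* Put $r=(t-s)/\lambda$, and let $A$ be the self-adjoint operator of $E_1^{(0)}$. Exhaust $\mathbb X$ by compact sets $C_j\subset\operatorname{int}C_{j+1}$. Taking $q$ to be a large constant on each $C_j\setminus C_{j-1}$, we obtain a locally bounded $q\ge0$ for which $S=e^{-rq}e^{-rA}$ is Hilbert–Schmidt. Define
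$$Qf(x)=E_{(s,x)}\Big[\exp\Big(-\int_s^t\big(1+\lambda^{-1}q(X_\rho)\big)d\rho\Big)f(X_t)\Big],$$
and define $Q_N$ in the same way with $q_N=q\wedge N$. By Duhamel's formula, $Q_N$ is the solution operator of (2.2) for the forms $b^{(\rho)}=E_1^{(\rho)}+\lambda^{-1}(q_N\,\cdot,\cdot)$. By (2.1), these dominate the form of $\lambda^{-1}(A+q_N)$.

Fix $k$, and let $\beta$ be the bottom of the spectrum of the operator induced additively by $A+q_N$ on $\wedge^kH$. Let $G(\rho)$ be the Gram determinant of $k$ solutions with orthonormal terminal values $f_1,\dots,f_k$. Where $G>0$, formula (2.3) gives, for a.e. $\rho$,
$$G'=2G\sum_{j=1}^kb^{(\rho)}(e_j,e_j)\ge2\lambda^{-1}\beta G,$$
where $(e_j)$ is an orthonormal basis of the span of the solutions at time $\rho$. Integrating, and then applying Segal's lemma on $\wedge^kH$, we get
$$\|Q_Nf_1\wedge\dots\wedge Q_Nf_k\|\le e^{-r\beta}=\|\wedge^ke^{-r(A+q_N)}\|\le\|\wedge^k(e^{-rq_N}e^{-rA})\|.$$

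As $N\to\infty$, $Q_N\to Q$ strongly and $e^{-rq_N}\to e^{-rq}$ uniformly. Hence $\|\wedge^k(Q\Pi)\|\le\|\wedge^kS\|$ for every $k$ and every orthogonal projection $\Pi$ of finite rank. Therefore $\|Q\Pi\|_{HS}\le\|S\|_{HS}$, and $Q$ is Hilbert–Schmidt.

It follows that the measure $B\mapsto Q1_B(x)$ is absolutely continuous for a.e. $x$. This measure has the same null sets as $p_{s,t}(x,\cdot)$. Indeed, a path alive at time $t$ has compact range on $[s,t]$, so the exponential weight is positive. ∎

### 3.2 Every Starting Point

The next proof adapts the argument of [3].

**Theorem 3.2.** *Suppose that $E^{(0)}$ has profile $M$ and $\int_0^1\log M<\infty$. Then*
$$\|U_{s,t}\|_{1\to\infty}\le e^{2K+t-s}\quad\text{whenever }K\ge M(1/2)\text{ and }2\lambda\Phi(K)<t-s.\tag{3.1}$$
*Consequently every associated Feller diffusion satisfies (AC).*

*Proof.* Let $0\ne u\in F$ with $\|u\|_1\le1$, and put $y=\log\|u\|_2^2$. Jensen's inequality for the spectral measure gives
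$$\|u\|_2^2\exp\big(-rE^{(0)}(u,u)/\|u\|_2^2\big)\le(T_r^{(0)}u,u)\le e^{M(r)}.$$
Let $\ell(y)$ be the length of the interval $\{r:M(r)>y/2\}$. If $y>2K$, then $0<\ell(y)\le1/2$, and letting $r\downarrow\ell(y)$ yields
$$E^{(0)}(u,u)/\|u\|_2^2\ge y/(2\ell(y)).$$

Apply this to $u(\rho)=e^{\rho-t}U_{\rho,t}f$, where $f\in H$ and $\|f\|_1\le1$. The function $y(\rho)$ is nondecreasing. If $y(s)>2K$, then (2.1) and (2.3) give $y'\ge y/(\lambda\ell(y))$ a.e. on $[s,t]$. Hence
$$t-s\le\lambda\int_{2K}^\infty\ell(y)\frac{dy}y=\lambda\Phi(K).$$
Thus $\|U_{s,t}\|_{1\to2}\le e^{K+t-s}$ whenever $\lambda\Phi(K)<t-s$. The same holds for the adjoint. Splitting $[s,t]$ at its midpoint proves (3.1).

For each $s<t$ we now have a constant $C$ such that $p_{s,t}f\le C\int f\,dm$ a.e., for all nonnegative $f\in C_c(\mathbb X)$. In the Feller case the left side is continuous, so the inequality holds everywhere. ∎

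### 3.3 The Optimal Stopping Problem

The following is a variant of [24, Theorem 3.1]. For bounded rewards, the uniform estimate on the penalty terms assumed there is not needed.

**Theorem 3.3.** *An associated diffusion satisfying (AC) has refined solutions.*

*Proof.* By (AC), the resolvent does not charge $\nu$-null sets. If $f$ is bounded and finely continuous, then $nR_{n+\alpha}f\to f$ pointwise. So an inequality between two such functions holds everywhere once it holds $\nu$-a.e.

Take a Borel version $g_\epsilon\ge0$ and put $u_\epsilon=\epsilon^{-1}R_\alpha(g-g_\epsilon)^+$. This function is bounded, $\alpha$-excessive and equal to $g_\epsilon$ a.e. Hence $u_\epsilon=\epsilon^{-1}R_\alpha(g-u_\epsilon)^+$ everywhere. Let $\sigma$ be the entry time of $\{g\ge u_\epsilon\}$. Dynkin's formula and right continuity along paths give, for $z=(s,x)$,
$$u_\epsilon(z)=E_z[e^{-\alpha\sigma}u_\epsilon(Z_{s+\sigma})]\le E_z[e^{-\alpha\sigma}g(Z_{s+\sigma})]\le V_g(z).$$

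By Lemma 2.1, the functions $u_\epsilon$ increase everywhere to a bounded $\alpha$-excessive $u\le V_g$, and $u=e_g\ge g$ a.e. Then $u\ge g$ everywhere, so $u\ge V_g$ by optional sampling. Finally, $nR_{n+\alpha}e_g=nR_{n+\alpha}u\to u$. ∎

## 4 Counterexamples from Itô Diffusions

We use a diffusion with a strong drift along a strip. A small off-diagonal entry in the diffusion matrix tilts the drift and pushes the process out through a side. If the sign of that entry alternates rapidly, the sideways displacements cancel and the process survives.

### 4.1 A Diffusion in a Strip

Fix a profile $M$ and $0<\delta\le1/2$, and put $\kappa=\delta^2/8$. For $u\ge1$ define
$$\tau(u)=\int_0^1\Big(1+\frac u{\sqrt{M(r)}}\Big)^{-1/2}dr,\qquad\Lambda(u)=\frac{30u}{\kappa\tau(u)}.$$
Then $(1+u)^{-1/2}\le\tau(u)\le1$ and $\tau(u)\to0$ as $u\to\infty$. Also $|u\tau'|\le\tau$ and $|u^2\tau''|\le\tau$.

Let $v$ solve $v'=\sqrt{\Lambda(v)}$ with $v(0)=1$. Since $\sqrt v\le v'\le Cv^{3/4}$, it is smooth on $[0,\infty)$. From $v''=\Lambda'(v)/2=O(v'^2/v)$ and $v'''=O(v'^3/v^2)$ we obtain
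$$v'^2/v\to\infty,\qquad v'=o(v),\qquad|v''|+|v'''|=o(v')\qquad(x\to\infty).\tag{4.1}$$

If $u\ge M(r)/10$, splitting the integral for $\tau$ at $r$ gives $\tau(u)\le r+\sqrt{10}\,M(r)^{-1/4}\le5r$. Thus
$$\kappa rv'^2\ge6v\qquad\text{wherever }v\ge M(r)/10.\tag{4.2}$$
The integrand defining $\tau(u)$ is at least $2^{-1/2}$ when $u\le\sqrt{M(r)}$. By Fubini's theorem,
$$\int_K^\infty\frac{du}{\Lambda(u)}\ge\frac\kappa{100}\Phi(K^2),\qquad K\ge1.\tag{4.3}$$
Define the travel time of the drift by
$$\Theta(x)=\int_0^x\frac{dx'}{v'(x')}=\int_1^{v(x)}\frac{du}{\Lambda(u)}.$$
By (4.3), $\Theta$ is unbounded when $\int_0^1\log M=\infty$.

For $\eta\in\{1,-1\}$ and $c\in\{-\delta,0,\delta\}$, put
$$\mu=e^{-\eta v(x)}dx\,dy,\qquad A_c=\begin{pmatrix}1&c\\c&1\end{pmatrix}.$$
The form $\int\nabla u\cdot A_c\nabla u\,d\mu$ has generator
$$L_c=\partial_x^2+2c\,\partial_x\partial_y+\partial_y^2-\eta v'(x)(\partial_x+c\,\partial_y).$$
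The corresponding Itô diffusion is
$$dX=-\eta v'(X)\,dt+\sqrt2\,dW^1,\qquad dY=-\eta c\,v'(X)\,dt+\sqrt2\,dW^2,\tag{4.4}$$
where $W^1,W^2$ are standard Brownian motions with $d\langle W^1,W^2\rangle=c\,dt$.

For $0\le\theta\le3/4$ and $|y|\le1$, set
$$\psi_\theta(x,y)=\eta\Big(\theta v(x)+\frac\delta2(y-1)v'(x)\Big).$$
By (4.1), $\nabla\psi_\theta=\eta v'\big((\theta,\delta/2)+o(1)\big)$ and the second derivatives of $\psi_\theta$ are $o(v'^2)$, uniformly in $\theta$ and $y$. Therefore
$$e^{-\psi_\theta}L_\delta e^{\psi_\theta}=v'^2\Big(\theta(\theta+\delta^2-1)-\frac{\delta^2}4+o(1)\Big).$$
Since $\theta+\delta^2\le1$, we can fix $x_0$ such that, for $x\ge x_0$,
$$L_\delta e^{\psi_\theta}\le-\kappa v'^2e^{\psi_\theta},\qquad v\ge10,\qquad\delta v'\le v/12,\qquad|v''|\le v'^2/2.\tag{4.5}$$

For $D=(a,b)\times(-1,1)$ with $x_0\le a<b<\infty$, let $P_r^D$ be the semigroup of (4.4) killed on leaving $D$. Put
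$$S_D(r)=\sup_{a<x<b}(v-\kappa rv'^2).$$

**Lemma 4.1.** *Let $c=\pm\delta$.*

*(i) If $\eta=1$, $0<r\le1$ and $h=M(r)/10$, then*
$$\|P_r^D\|_{L^1(\mu)\to L^\infty}\le\begin{cases}e^{-v(a)},&v(a)\ge h,\\h\,e^{2\min(h,v(b))},&v(a)<h.\end{cases}$$

*(ii) If $\eta=-1$, then $P_r^D1\le e^{S_D(r)-2v/3}$ for every $r>0$.*

*Proof.* Reflection in $y$ reduces the proof to $c=\delta$. As $t$ runs over $[0,r]$, let $\theta(t)$ move linearly from $3/4$ to $0$ if $\eta=1$, and from $0$ to $3/4$ if $\eta=-1$. Put
$$w_t=\exp\big(\psi_{\theta(t)}+tS_D(r)/r\big).$$
In both cases, on $D$,
$$\frac{\partial_tw_t}{w_t}=\frac{S_D(r)-3v/4}r\ge-\kappa v'^2\ge\frac{L_\delta w_t}{w_t}.$$
Itô's formula gives $P_r^Dw_0\le w_r$.

If $\eta=-1$, then $w_0\ge1$ and $w_r\le e^{S_D(r)-2v/3}$ by (4.5). This proves (ii).

If $\eta=1$, then $w_0\ge e^{v/2}$ and $w_r\le e^{S_D(r)}$, so
$$P_r^De^{v/2}\le e^{S_D(r)}.\tag{4.6}$$
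Multiplication by $e^{-v/2}$ transforms $-L_\delta$ into $-\operatorname{div}(A_\delta\nabla)+v'^2/4-v''/2$ on $L^2(D,dx\,dy)$, with Dirichlet boundary conditions. The potential is nonnegative. So the heat kernel of this operator is at most $(4\pi r\sqrt{1-\delta^2})^{-1}\le1/r$. In other words,
$$P_r^Df\le r^{-1}e^{v/2}\int_Dfe^{v/2}d\mu,\qquad f\ge0.$$
Apply this to the middle factor of $P^D_r=(P^D_{r/3})^3$, and use (4.6) and symmetry for the other two. The result is
$$\|P_r^D\|_{1\to\infty}\le(3/r)\,e^{2S_D(r/3)}.$$

By (4.2), $v-\kappa rv'^2/3\le-v$ wherever $v\ge h$. Hence $S_D(r/3)\le-v(a)$ in the first case of (i), and $S_D(r/3)\le\min(h,v(b))$ in the second. Finally, $3/r\le3(10h)^{1/4}\le\max(h,10)$ and $v(a)\ge10$. This proves (i). ∎

Write $\gamma_T=P(\sqrt2\max_{[0,T]}|W^2|<1/2)>0$. The lemma already shows that ultracontractivity is unstable in the plane.

**Corollary 4.1.** *Let $\eta=1$, and let $T_r^c$ be the semigroup of (4.4) killed on leaving $(x_0,\infty)\times(-1,1)$. The form with $c=\delta$ has profile $M$. For $c=0$ and $0<t\le1$,*
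$$\|T^0_t\|_{1\to\infty}\ge\tfrac14\gamma_1e^K\quad\text{whenever }K\ge\max(v(x_0),4/t)\text{ and }\kappa\Phi(K^2)>300t.$$

*Proof.* For the first claim, let $b\to\infty$ in Lemma 4.1(i).

For the second, Itô's formula gives
$$d\Theta(X)=-\Big(\eta+\frac{v''}{v'^2}(X)\Big)dt+\frac{\sqrt2}{v'(X)}\,dW^1.\tag{4.7}$$
The drift has modulus at most $2$. Define $x_K$ by $v(x_K)=K$. By (4.3), $\Theta(x)-\Theta(x_K)>3t$ for all large $x$. Start at such an $x$, with $|y|<1/4$.

The martingale in (4.7), stopped when $X$ reaches $x_K$, has variance at most $2t/K$ at time $t$. By the maximal inequality, $X$ stays above $x_K$ until time $t$ with probability at least $1-2/(Kt)\ge1/2$. Independently, $Y$ stays in $(-1,1)$ with probability at least $\gamma_1$. Thus $T_t^01_{\{x>x_K\}}\ge\gamma_1/2$ on an open set. The part of the strip with $x>x_K$ has measure at most $2e^{-K}$, because $v'\ge1$. ∎

**Remark 4.1.** Suppose $M(r)=\exp(r^{-\gamma})$ near zero, with $0<\gamma<1$. Then $\Phi(K)\asymp(\log K)^{1-1/\gamma}$, so (3.1) and Corollary 4.1 give
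$$\log\log\|T_t^0\|_{1\to\infty}\asymp t^{-\gamma/(1-\gamma)}\qquad(t\to0).$$
Maheux [17] met the exponent $\gamma/(1-\gamma)$ in passing from logarithmic Sobolev inequalities to ultracontractivity, and suggested that it is optimal. We see that this loss occurs even between comparable forms.

**From now on assume $\int_0^1\log M=\infty$.** Since $\Theta$ is unbounded, we can choose rectangles $D_n=(a_n,b_n)\times(-1,1)$ and open intervals $I_n\subset(a_n,b_n)$ of length one such that
$$a_1\ge x_0,\qquad v(a_{n+1})\ge2v(b_n),\qquad\Theta(a_n)+n\le\Theta\le\Theta(b_n)-n\ \text{ on }I_n.\tag{4.8}$$
Put $B_n=I_n\times(-1/4,1/4)$.

**Lemma 4.2.** *There are numbers $d_n>0$ such that the diffusion (4.4) with $c=c_n(t):=\delta(-1)^{\lfloor t/d_n\rfloor}$ satisfies, for every $T>0$,*
$$\liminf_{n\to\infty}\ \inf_{s\in\mathbb R,\ z\in B_n}P_{(s,z)}\big((X,Y)\text{ stays in }D_n\text{ during }[s,s+T]\big)\ge\gamma_T.$$
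*The same holds with $c\equiv0$.*

*Proof.* Extend $v'$ by constants outside $[a_n,b_n]$, so that it is bounded and Lipschitz. By (4.7), (4.8) and Doob's inequality, $X$ leaves $(a_n,b_n)$ within time $T$ with probability at most $(2T+2\sqrt{2T})/n$.

Let $c(t)=\delta(-1)^{\lfloor t/d\rfloor}$, so that $c(t+d)=-c(t)$. Let $\omega_\varphi$ be the modulus of continuity of a function $\varphi$ on $[s,s+n]$. Dividing this interval into pieces of length $2d$ gives
$$\sup_{s\le t\le s+n}\Big|\int_s^tc\,\varphi\Big|\le n\,\omega_\varphi(d)+2d\sup|\varphi|.$$
For $\varphi=v'(X)$, the right side is at most $C_n(d+\omega_{W^1}(d))$. This bound tends to zero with $d$, and its law does not depend on $s$ or $z$. Choose $d_n$ so that it exceeds $1/4$ with probability at most $1/n$.

With probability $\gamma_T$, the Brownian term of $Y$ stays below $1/2$ in modulus for time $T$. On this event, outside the two exceptional events above and for $n\ge T$, we have $X\in(a_n,b_n)$ and $|Y|<1/4+1/4+1/2$. When $c\equiv0$, the drift of $Y$ is absent and the same argument applies. ∎

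### 4.2 Conservative Diffusions on a Compact Space

We remove the killing by collapsing the boundary of a rectangle $D$ to one point of positive mass. This is a version of darning; see [2].

Let $\Sigma=D\cup\{o\}$ be the one-point compactification. Given $k\ge1$ with $\varepsilon:=\mu(D)/k\le1/2$, define the probability measure
$$\pi=k^{-1}\mu|_D+(1-\varepsilon)\,\mathrm{Dirac}_o.$$
On the domain $\{u:u|_D-u(o)\in H_0^1(D)\}$, put
$$E_c(u,u)=\int_D\nabla u\cdot A_c\nabla u\,d\pi.$$
Let $\mathcal D=C_c^\infty(D)+\mathbb R$, and set $P_r^Df(o)=0$.

**Lemma 4.3.** *The form $E_c$ is a regular Dirichlet form on $L^2(\pi)$ with core $\mathcal D$. It generates a conservative Feller diffusion, which follows (4.4) until it reaches $o$. Its semigroup satisfies*
$$P_rf\le P_r^Df+\frac1{1-\varepsilon}\int f\,d\pi\qquad(f\ge0),\tag{4.9}$$
$$P_r(z,\{o\})\ge(1-\varepsilon)\big(1-P_r^D1(z)\big).\tag{4.10}$$

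*Proof.* Evaluation at $o$ is continuous on $L^2(\pi)$, so the form is closed. The Markov property and the core are inherited from $H_0^1(D)$. The space $\mathcal D$ is dense in $C(\Sigma)$.

Let $u$ be the $\alpha$-resolvent of $f\in C(\Sigma)$. Then $u-u(o)\in H_0^1(D)$ solves
$$(\alpha-L_c)(u-u(o))=f-\alpha u(o).$$
By boundary regularity under the exterior cone condition [9, Theorem 8.30], $u\in C(\Sigma)$. The generator acts on $\mathcal D$ as $L_c$, with value zero at $o$. So the resolvent has dense range in $C(\Sigma)$, and the Hille–Yosida theorem gives a strongly continuous Feller semigroup.

The space $\mathcal D$ contains cutoff functions at every point, and $L_c$ is local on it. Hence the paths are continuous, by the Dynkin–Kinney criterion. The martingale problem identifies the process in $D$ with (4.4).

Invariance of $\pi$ gives $(1-\varepsilon)P_rf(o)\le\int f\,d\pi$ for $f\ge0$. Symmetry gives
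$$(1-\varepsilon)P_r(o,\{o\})=\|P_{r/2}1_{\{o\}}\|_2^2\ge(1-\varepsilon)^2.$$
Now (4.9) and (4.10) follow from the strong Markov property at the hitting time of $o$. ∎

Given positive integers $k_n$ with $\varepsilon_n:=\mu(D_n)/k_n\le1/2$, apply this construction to $(D_n,k_n)$ and take $k_n$ copies of the result. List all the copies as $(\Sigma_i,\pi_i)$, the $i$-th coming from $D_{n(i)}$. Define
$$\mathbb X=\prod_i\Sigma_i,\qquad m=\bigotimes_i\pi_i.$$
This is a compact metric space with a probability measure of full support.

For a sequence $\mathbf c$ with entries in $\{-\delta,0,\delta\}$, run the diffusions of Lemma 4.3 independently. The product is a conservative Feller diffusion. Its Dirichlet form $E_{\mathbf c}$ is the sum of the coordinate forms. Finite tensor products of functions from the spaces $\mathcal D$ span a core [1, Chapter V], which is also dense in $C(\mathbb X)$. So $E_{\mathbf c}$ is regular, and it is strongly local by [7, Section 4.5]. On this core,
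$$(1-\delta)E_{\mathbf0}\le E_{\mathbf c}\le(1+\delta)E_{\mathbf0},$$
so all these forms have the same domain $F$.

Set
$$E^{(t)}=E_{\mathbf c(t)},\qquad\mathbf c(t)=\big(c_{n(i)}(t)\big)_i.$$
This is a family with $\lambda=(1+\delta)/(1-\delta)$, which is as close to $1$ as we please. All the frozen forms are isomorphic, by reflections in the coordinates.

Each coordinate switches finitely often in bounded time, so its transition operators are finite compositions of Feller semigroups. Their independent product is a conservative Feller diffusion $\mathbf M$. If $f$ depends on finitely many coordinates, then $p_{s,t}f$ solves (2.2) between the switching times of those coordinates. By uniqueness and density, $\mathbf M$ is associated with the family.

Finally, define
$$G=\{\xi\in\mathbb X:\xi_i\in B_{n(i)}\text{ for infinitely many }i\},$$
$$\Gamma_\xi=\{\xi'\in\mathbb X:\xi_i\ne o\text{ and }\xi_i'\ne o\text{ for infinitely many }i\}.$$
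The set $G$ is a dense $G_\delta$. Lemma 4.2, independence and the second Borel–Cantelli lemma give
$$p_{s,t}(\xi,\Gamma_\xi)=1\qquad\text{for all }\xi\in G\text{ and all }s<t.\tag{4.11}$$
The same holds for the time homogeneous diffusion of $E_{\mathbf0}$.

### 4.3 Sharpness of the Integral Test

**Theorem 4.1.** *Let $M$ be a profile with $\int_0^1\log M=\infty$, and let $\lambda>1$. On a compact metric probability space there is a family of strongly local forms satisfying (2.1), with an associated conservative Feller diffusion, such that:*

*(i) every frozen form has profile $M$ and a jointly continuous heat kernel;*

*(ii) there are an $m$-null Borel set $N$ and a dense $G_\delta$ set $G$ with $p_{s,t}(\xi,N)=1$ for all $\xi\in G$ and all $s<t$;*

*(iii) there is a bounded, Borel, finely continuous reward $g$ which is zero in $\mathscr W$, although $V_g=1$ on $\mathbb R\times G$.*

*Statements (ii) and (iii) also hold for the Feller diffusion of a single strongly local form comparable to $E^{(0)}$ with constant $\lambda$. The semigroup of that form is unbounded from $L^1$ to $L^\infty$ at every time.*

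*Proof.* Take $\eta=1$ and $k_n=1$. Then $\varepsilon_n\le2e^{-v(a_n)}$, and $v(a_n)\ge10\cdot2^{n-1}$ by (4.8).

(i) By (4.9), every frozen semigroup $T_r$ satisfies
$$\log\|T_r\|_{1\to\infty}\le\sum_n\log\big(1+2\varepsilon_n+\|P_r^{D_n}\|_{1\to\infty}\big).$$
This bound holds first on functions of finitely many coordinates, and then in general by density. Fix $r\le1$, put $h=M(r)/10$, and apply Lemma 4.1(i).

The indices with $v(a_n)\ge h$ contribute at most $5\sum_ne^{-v(a_n)}\le1$. If there are no other indices, we are done, since $M\ge1$.

Otherwise $h>10$, and the remaining indices are $1,\dots,j$ with $j\le\log_2h$. By (4.8), $\sum_{n<j}v(b_n)\le v(a_j)<h$. These indices therefore contribute at most
$$j\log(2h)+2\sum_{n\le j}\min(h,v(b_n))\le2h+4h.$$
The total is at most $1+6h\le M(r)$.

For continuity, note that $T_r$ is Hilbert–Schmidt. Being Feller and ultracontractive, it maps $L^2$ into $C(\mathbb X)$. Its normalized eigenfunctions $\phi_j$, with eigenvalues $e^{-r\beta_j}$, are thus continuous, and $\|\phi_j\|_\infty\le C_re^{r\beta_j/4}$. Since $\sum_je^{-r\beta_j/2}<\infty$, the eigenfunction expansion of the kernel converges uniformly.

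(ii) Let $N$ be the set of points with infinitely many coordinates different from $o$. It is null because $\sum\varepsilon_n<\infty$, and it contains every $\Gamma_\xi$. Now use (4.11).

(iii) Put $g=\alpha R_\alpha1_{\mathbb R\times N}$. This function takes values in $[0,1]$ and is $\alpha$-excessive, hence finely continuous. It vanishes $\nu$-a.e. because $m$ is invariant. By (ii), $g=1$ on $\mathbb R\times G$, and immediate stopping gives $V_g=1$ there.

The proofs of (ii) and (iii) apply equally to $E_{\mathbf0}$. If its semigroup were bounded from $L^1$ to $L^\infty$ at some time, the last paragraph of the proof of Theorem 3.2 would contradict (ii). ∎

The rewards $g$ and $0$ in (iii) define the same variational inequality but have different values. So no choice of a version of its solution can give the value function for both.

**Corollary 4.2.** *For any profile $M$, the following are equivalent.*

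*(a) $\int_0^1\log M(r)\,dr<\infty$.*

*(b) Every Feller diffusion associated with a family whose frozen forms all have profile $M$ satisfies (AC).*

*(c) Every such diffusion has refined solutions.*

*(d) Among regular local symmetric Dirichlet forms, every form comparable to one with profile $M$ is ultracontractive.*

*Proof.* Theorem 3.2 shows that (a) implies (b). Applied to a family that is constant for $t\ne0$, it shows that (a) implies (d). Theorem 3.3 shows that (b) implies (c). If (a) fails, Theorem 4.1 contradicts (b), (c) and (d). ∎

### 4.4 Singularity from Almost Every Starting Point

By Theorem 3.1, the set $G$ in Theorem 4.1 is null. If the frozen kernels are allowed to be unbounded, the singular starting points can have full measure.

**Theorem 4.2.** *Let $\lambda>1$. On a compact metric probability space there is a family of strongly local forms satisfying (2.1), with an associated conservative Feller diffusion, such that:*

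*(i) every frozen semigroup has a heat kernel: for all $t\in\mathbb R$ and $r>0$, $T_r^{(t)}(\xi,\cdot)\ll m$ for $m$-a.e. $\xi$;*

*(ii) for $m$-a.e. $\xi$, we have $p_{s,t}(\xi,\cdot)\perp m$ for all $s<t$.*

*Statement (ii) also holds for a single strongly local form comparable to $E^{(0)}$ with constant $\lambda$.*

*Proof.* Use any profile with divergent integral. Take $\eta=-1$ and $k_n\ge2^n(1+\mu(D_n))^2$. Then $\varepsilon_n\le1/2$ and $k_n\varepsilon_n^2\le2^{-n}$.

(i) Fix a frozen form and $r>0$. Put $Q_n=\int_{D_n}P_r^{D_n}1\,d\mu$. By (4.1), the numbers $S_{D_n}(r/2)$ are bounded above uniformly in $n$. Symmetry and Lemma 4.1(ii) give
$$\sum_nQ_n=\sum_n\int_{D_n}\big(P_{r/2}^{D_n}1\big)^2e^v\,dx\,dy\le C_r\int_0^\infty e^{-v/3}dx<\infty.$$

For the $i$-th coordinate, with $n=n(i)$, consider the symmetric probability measure $J_i(dz,dz')=\pi_i(dz)P_r(z,dz')$. By (4.9) it has a density $\rho_i$ with respect to $\pi_i\otimes\pi_i$. By (4.10), $\rho_i(z,o)\ge1-P_r^{D_n}1(z)$. Integrating separately over $\Sigma_i\times\{o\}$, $\{o\}\times\Sigma_i$ and $D_n\times D_n$, we obtain
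$$d_{TV}(J_i,\pi_i\otimes\pi_i)=\iint(1-\rho_i)^+d\pi_i\,d\pi_i\le\frac{2Q_n}{k_n}+\varepsilon_n^2.$$
The sum over $i$ is at most $\sum_n(2Q_n+2^{-n})<\infty$. Hence the measures
$$\bigotimes_{i\le j}J_i\otimes\bigotimes_{i>j}(\pi_i\otimes\pi_i)$$
converge in total variation to $\bigotimes_iJ_i=m(d\xi)T_r^{(t)}(\xi,d\xi')$. Each is absolutely continuous with respect to $m\otimes m$, and so is the limit. Disintegration proves (i).

(ii) Since $\sum_i\pi_i(B_{n(i)})=\sum_n\mu(B_n)=\infty$, the second Borel–Cantelli lemma gives $m(G)=1$. Since $\sum_nk_n\varepsilon_n^2<\infty$, the first Borel–Cantelli lemma for $m\otimes m$ gives $m(\Gamma_\xi)=0$ for a.e. $\xi$. The claim now follows from (4.11), both for the family and for $E_{\mathbf0}$. ∎

**Remark 4.2.** The families above depend measurably on time, as in [20, 24]. We have not determined the threshold when all frozen forms have profile $M$ and a modulus of continuity in time is also prescribed.
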